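\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{d_{\mathcal{X}}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\LPO}{\mathrm{LPO}}
\newcommand{\LOO}{\mathrm{LOOCV}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Exact Leave-$p$-Out Cross-Validation for $k$-NN Regression\\ without Listing the Neighbours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanagawa (2024) showed that, in the absence of ties, the leave-one-out score of $k$-nearest neighbours ($k$-NN) regression is a multiple of the training error of one $(k+1)$-NN fit. A standard fit to $n$ points takes time at least $nk$.
We extend the identity to leave-$p$-out cross-validation, for every $p$ and every dataset, with ties broken at random.
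We then compute the score exactly, in any fixed Euclidean dimension, in time sublinear in $k$. In the plane the expected time is $O(n^{1+\epsilon}(k^{1/3}+p))$.
Already for leave-one-out, the exponent $1/3$ cannot be lowered unless Hopcroft's point--line incidence problem can be solved polynomially faster than $n^{4/3}$.
\end{abstract}

\section{Introduction}

$k$-Nearest neighbours ($k$-NN) regression \citep{stone} is among the simplest nonparametric estimators. Its accuracy depends on $k$, which is commonly chosen by leave-one-out cross-validation (LOOCV); see \citet{azadkia} for guarantees. Good values of $k$ typically grow like a power of the sample size $n$, so it matters how the cost of cross-validation depends on $k$.

\citet{kanagawa} proved that, if the inputs have no duplicates and no tied distances, the LOOCV score equals $(k+1)^2/k^2$ times the training error of $(k+1)$-NN regression. He also found experimentally that the formula fails for duplicated inputs. Evaluating it from the neighbour lists takes time $O(n\log n+nk)$ in fixed dimension \citep{callahan}, and the lists can be reused for smaller $k$ \citep{ignatiadis}. Any method that writes down these lists needs time $nk$. In the plane, \citet{horst} find the disc containing the $k$ nearest neighbours of a query in time about $n^{1/2}$. Together with range searching, this gives LOOCV in time about $n^{3/2}$.

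Exact averages over many training subsets have also been studied. They are known for cross-validation of nearest neighbour classifiers \citep{mullin,celisse}, for the bootstrap \citep{steele}, and for Shapley values, including those of $k$-NN regression \citep{jia}. We borrow from these works the idea of counting subsets according to the rank of a neighbour.

The present paper strengthens Kanagawa's result in both scope and running time.
\begin{itemize}
\item \emph{Every dataset and every $p$.} The leave-$p$-out score is an explicit combination of training statistics (Theorem~\ref{th:identity}). For $p=1$ we obtain Kanagawa's formula with an exact correction for duplicates. One $K$-NN search gives the scores for all $k+p\le K$, in time linear in the size of its output.
\item \emph{Less time than listing the neighbours.} In $\R^d$, the score can be computed exactly in expected time $O(n^{1+\epsilon}(k^{\alpha_d}+p))$, where
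\begin{equation}\label{eq:alpha}
\alpha_2=\frac13,\qquad \alpha_d=\frac{d(d-1)}{d^2+d-1}<1\quad(d\ne2)
\end{equation}
(Theorem~\ref{th:fast}). For planar LOOCV, this lowers the cost per point from $\min\{k,n^{1/2}\}$ to $k^{1/3}$, up to a factor $n^\epsilon$.
\item \emph{Conditional optimality.} Any exponent below $(d-1)/(d+1)$ would improve the exponent of Hopcroft's problem in $\R^d$ (Theorem~\ref{th:lower}). This matches \eqref{eq:alpha} in the plane. For $d\ge3$ a gap remains, for instance between $1/2$ and $6/11$ when $d=3$.
\end{itemize}

Section~\ref{sec:setting} fixes the definitions. Section~\ref{sec:identity} derives the identity, and Section~\ref{sec:fast} evaluates it quickly. Section~\ref{sec:lower} discusses whether the exponent can be improved, and Section~\ref{sec:conclusions} concludes.

\section{$k$-NN Regression and Leave-$p$-Out Cross-Validation}\label{sec:setting}

The data are pairs $(x_1,y_1),\dots,(x_n,y_n)\in\X\times\R^M$, where $(\X,\dist)$ is a metric space. They are fixed and arbitrary. We write $[n]=\{1,\dots,n\}$.

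\subsection{$k$-NN Regression}

As in \citet{azadkia}, ties are broken at random. Let $\pi$ be a uniformly random permutation of $[n]$, and let $\E$ denote expectation over $\pi$. For $x\in\X$, order the indices lexicographically by $(\dist(x,x_i),\pi(i))$. For $I\subset[n]$ with $|I|\ge k$, let $\NN(x,k,I)$ consist of the first $k$ members of $I$, and put
\[
\hat f_{k,I}(x):=\frac1k\sum_{i\in\NN(x,k,I)}y_i .
\]
We use two statistics of the $j$-NN fit to the whole dataset:
\[
T_j:=\frac1n\sum_{\ell=1}^n\E\big\|\hat f_{j,[n]}(x_\ell)-y_\ell\big\|^2,\qquad
\Gamma_j:=\frac1{nj}\sum_{\ell=1}^n\E\sum_{i\in\NN(x_\ell,j,[n])}\|y_i-y_\ell\|^2 .
\]
The first is the training error. For nonempty $S\subset[n]$, let $\bar y_S$ be the mean of its outputs and $s_S^2:=\sum_{i\in S}\|y_i-\bar y_S\|^2/(|S|-1)$, with $s_S^2:=0$ if $|S|=1$. A \emph{duplicate class} is a maximal set of indices sharing one input. Summing over duplicate classes $G$, define
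\[
\Delta_j:=\frac2n\sum_G\max\{|G|-j-1,\,0\}\;s_G^2 .
\]

\subsection{Leave-$p$-Out Cross-Validation}

For $k,p\ge1$ with $k+p\le n$, the leave-$p$-out score is
\[
\LPO(k,p):=\binom np^{-1}\sum_{V\subset[n],\,|V|=p}\ \frac1p\sum_{\ell\in V}\E\big\|\hat f_{k,[n]\setminus V}(x_\ell)-y_\ell\big\|^2 ,
\]
and $\LOO(k):=\LPO(k,1)$. If the $n$ distances from each $x_\ell$ are distinct, then $\pi$ plays no role. Under that assumption, \citet[Corollary~1]{kanagawa} states that
\begin{equation}\label{eq:kanagawa}
\LOO(k)=\Big(\frac{k+1}k\Big)^2\,T_{k+1}.
\end{equation}

\section{Computation of Leave-$p$-Out Scores from One Fit}\label{sec:identity}

Identity \eqref{eq:kanagawa} rests on the observation that a training point is one of its own neighbours. This can fail only inside a large duplicate class, where the effect can be calculated by symmetry. For $1\le j<n$, put $\mathcal N_\ell(j):=\NN(x_\ell,j,[n]\setminus\{\ell\})$ and
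\[
a_j:=\frac1n\sum_{\ell=1}^n\E\Big\|\sum_{i\in\mathcal N_\ell(j)}(y_i-y_\ell)\Big\|^2,\qquad
b_j:=\frac1n\sum_{\ell=1}^n\E\sum_{i\in\mathcal N_\ell(j)}\|y_i-y_\ell\|^2 .
\]

\begin{lemma}\label{le:duplicates}
For $1\le j<n$, we have $a_j=(j+1)^2T_{j+1}-(j+1)\Delta_j$ and $b_j=(j+1)\Gamma_{j+1}-\Delta_j$.
\end{lemma}

\begin{proof}
Replacing $\mathcal N_\ell(j)$ by $\NN(x_\ell,j+1,[n])$ turns $a_j$ into $(j+1)^2T_{j+1}$ and $b_j$ into $(j+1)\Gamma_{j+1}$. We find the resulting change in the terms with $\ell$ in a duplicate class $G$ of size $g$.

If $g\le j+1$, the replacement only adds the index $\ell$, whose summand is zero.

If $g\ge j+2$, both neighbourhoods lie in $G$. For distinct $\ell,i,i'$ drawn uniformly from $G$, the mean of $\|y_i-y_\ell\|^2$ is $2s_G^2$. By polarisation, the mean of $\langle y_i-y_\ell,y_{i'}-y_\ell\rangle$ is $s_G^2$. So, for uniform $\ell\in G$ and a uniform $h$-subset of $G\setminus\{\ell\}$, the squared norm of the sum has mean $h(h+1)s_G^2$, and the sum of squared norms has mean $2hs_G^2$.

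For $\mathcal N_\ell(j)$ we have $h=j$. For $\NN(x_\ell,j+1,[n])\setminus\{\ell\}$ we have $h=j+1$ with probability $(g-j-1)/g$, and $h=j$ otherwise. The two sums over $\ell\in G$ therefore increase by $2(j+1)(g-j-1)s_G^2$ and $2(g-j-1)s_G^2$.
\end{proof}

For general $p$, we condition on the position of the $(k+1)$-th nearest retained point. The $k$ neighbours are then a simple random sample of the points before it. To state the outcome, let
\[
u_j:=\frac{(j+1)\Gamma_{j+1}-\Delta_j}{j},\qquad
v_j:=\frac{(j+1)^2T_{j+1}-(j+1)\Gamma_{j+1}-j\Delta_j}{j(j-1)}\quad(j\ge2),\qquad v_1:=0,
\]
and, with the convention $\binom{-1}{0}=1$,
\[
w_j(k,p):=\binom jk\binom{n-2-j}{k+p-1-j}\Big/\binom{n-1}{p-1}.
\]

\begin{theorem}\label{th:identity}
For every dataset and all $k,p\ge1$ with $k+p\le n$,
\begin{equation}\label{eq:identity}
\LPO(k,p)=\sum_{j=k}^{k+p-1}w_j(k,p)\,\frac{u_j+(k-1)v_j}{k}.
\end{equation}
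\end{theorem}

\begin{proof}
The score is the mean of $k^{-2}\|\sum_{i\in\NN(x_\ell,k,I)}(y_i-y_\ell)\|^2$ over $\pi$, a uniform $\ell\in[n]$, and a uniform $(n-p)$-subset $I$ of $[n]\setminus\{\ell\}$. Fix $\ell$ and $\pi$, which order the other $n-1$ indices. Let $J_k$ be the number of these that precede the $(k+1)$-th member of $I$, with $J_k:=n-1$ if $|I|=k$.

Suppose $|I|>k$. Then $J_k=j$ means that $I$ contains $k$ of the first $j$ indices, contains the next one, and omits $p-1-(j-k)$ of the last $n-2-j$. This has probability $w_j(k,p)$, whatever $\ell$ and $\pi$ are. Given $J_k=j$, the set $\NN(x_\ell,k,I)$ is a uniform $k$-subset of $\mathcal N_\ell(j)$. Both statements also hold when $|I|=k$.

A uniform $k$-subset of a $j$-set contains a given element with probability $k/j$, and a given pair with probability $k(k-1)/(j(j-1))$. Expand the squared norm and average over $\ell$ and $\pi$. Its mean given $J_k=j$ is
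\[
\frac kj\,b_j+\frac{k(k-1)}{j(j-1)}(a_j-b_j)=ku_j+k(k-1)v_j
\]
by Lemma~\ref{le:duplicates}, the second term being absent if $k=1$. Divide by $k^2$ and average over $J_k$.
\end{proof}

\begin{corollary}\label{co:loo}
For every dataset and $1\le k<n$,
\[
\LOO(k)=\Big(\frac{k+1}k\Big)^2\,T_{k+1}-\frac{k+1}{k^2}\,\Delta_k .
\]
Hence \eqref{eq:kanagawa} holds if and only if the outputs are constant on each duplicate class with more than $k+1$ members.
\end{corollary}

\begin{proof}
We have $\LOO(k)=a_k/k^2$. Apply Lemma~\ref{le:duplicates}, and note that all terms of $\Delta_k$ are nonnegative.
\end{proof}

Under random tie-breaking, \eqref{eq:kanagawa} can thus only overestimate, and it is exact once $k+1$ reaches the largest multiplicity. This agrees with the overestimation at small $k$ reported by \citet[Section~5]{kanagawa}. For example, take inputs $(0,0,0,1)$, outputs $(0,0,3,1)$ and $k=1$. The held-out errors are $\frac92,\frac92,9,2$, with mean $5$. Here $T_2=2$ and $\Delta_1=\frac32$, so \eqref{eq:kanagawa} gives $8$, while Corollary~\ref{co:loo} gives $8-3=5$.

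The expectations over $\pi$ need no simulation. Let $\rho_\ell(j)$ be the $j$-th smallest of the $n$ distances $\dist(x_\ell,x_i)$. Let $O$ and $S$ be the sets of indices at distance less than, and equal to, $\rho_\ell(j)$. Give index $i$ the \emph{weight} $\omega_i:=(1,y_i,\|y_i\|^2)$. The \emph{$j$-summary} of $\ell$ consists of $\rho_\ell(j)$ and the total weights of $O$ and $S$.

The set $\NN(x_\ell,j,[n])$ is $O$ together with a uniform subset of $S$ of size $h=j-|O|$. By the variance formula for sampling without replacement, the contributions of $\ell$ to $nj^2T_j$ and to $nj\Gamma_j$ are, respectively,
\begin{equation}\label{eq:summary}
\Big\|\sum_{i\in O}y_i+h\bar y_S-jy_\ell\Big\|^2+h\Big(1-\frac h{|S|}\Big)s_S^2
\quad\text{and}\quad
\sum_{i\in O}\|y_i-y_\ell\|^2+\frac h{|S|}\sum_{i\in S}\|y_i-y_\ell\|^2 .
\end{equation}
Both follow from $y_\ell$ and its $j$-summary in $O(M)$ operations.

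\begin{corollary}\label{co:table}
Suppose that, for each $\ell$, the indices within distance $\rho_\ell(K)$ of $x_\ell$ are listed with their distances in increasing order. Let $L$ be the total length of the lists, so that $L=nK$ in the absence of ties. Then all scores $\LPO(k,p)$ with $k+p\le K$ can be computed in $O(ML)$ operations altogether.
\end{corollary}

\begin{proof}
Running sums give all $j$-summaries for $j\le K$, and hence $u_j,v_j$ for $j<K$, in $O(ML)$ operations. Let $U(k,p):=\sum_jw_j(k,p)u_j$, which is the mean of $u_{J_k}$. Then $U(k,1)=u_k$.

If $k+p<n$, deleting a uniform member of $I$ yields the training set for $p+1$. The new value of $J_k$ is the old $J_{k+1}$ if the deleted member was among the first $k+1$, and the old $J_k$ otherwise. Thus
\[
U(k,p+1)=\frac{k+1}{n-p}\,U(k+1,p)+\Big(1-\frac{k+1}{n-p}\Big)U(k,p),
\]
which is the triangle rule for order statistics \citep{david}. The same holds with $v_j$ in place of $u_j$. Filling both tables takes $O(K^2)=O(L)$ operations.
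\end{proof}

\section{Fast Computation for Euclidean Inputs}\label{sec:fast}

Now let $\X=\R^d$ with the Euclidean distance. We use the real RAM model, with exact arithmetic and exact roots of polynomials of bounded degree.

\begin{theorem}\label{th:fast}
Fix $d$, $M$ and $\epsilon>0$, and let $\alpha_d$ be as in \eqref{eq:alpha}. There is a randomised algorithm that, for every dataset and all $k,p\ge1$ with $k+p\le n$, returns the exact value of $\LPO(k,p)$ in expected time
\[
O\big(n^{1+\epsilon}(k^{\alpha_d}+p)\big).
\]
\end{theorem}

By \eqref{eq:summary}, we only need sums over balls, and these can be found by range searching. The gain in the plane has the following source. A general disc has three degrees of freedom, whereas a disc containing a prescribed number of inputs is essentially determined by its centre. Our search structure is built for such discs only.

Below, $O^*(\cdot)$ hides a factor $n^{\epsilon}\log^{O(1)}n$. Since $\epsilon$ is arbitrary, it suffices to prove the bound $O^*(n(k^{\alpha_d}+p))$. We shall solve the following task.

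\medskip\noindent
\textbf{Task$(j)$.} Compute the $j$-summaries of all $\ell\in[n]$. If numbers $\rho'_1,\dots,\rho'_n$ are supplied, also list the sets $R_\ell:=\{i:\rho'_\ell<\|x_i-x_\ell\|<\rho_\ell(j)\}$.

\subsection{Geometric Preliminaries}

Rescale the inputs, now called \emph{sites}, to lie in $(-1,1)^d$. For a site $z$, put
\[
\psi_z(x):=\|z\|^2-2\langle z,x\rangle=\|x-z\|^2-\|x\|^2 .
\]
Its graph is a non-vertical hyperplane, which misses the top and bottom of the box $B:=[-1,1]^d\times[-3d,3d]$. We say that $z$ is \emph{below}, \emph{on} or \emph{above} $q=(x,t)\in B$ when $\psi_z(x)$ is less than, equal to or greater than $t$. For a multiset $H$ of sites, this defines $H^<(q)$, $H^=(q)$, $H^>(q)$ and $H^\le(q)$.

The point $q$ is \emph{over level $j$} of $H$ if $|H^<(q)|\ge j$, \emph{under} it if $|H^\le(q)|<j$, and \emph{on} it otherwise. For $1\le j\le|H|$, each vertical line through $B$ has exactly one point on level $j$. When $H$ contains all inputs and $x=x_\ell$, that point has $t=\rho_\ell(j)^2-\|x_\ell\|^2$, $H^<(q)=O$ and $H^=(q)=S$.

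A \emph{simplex} is the convex hull of $d+2$ points of $B$, possibly affinely dependent. Its \emph{cells} are the relative interiors of its faces, including itself. They partition it, and there are at most $2^{d+2}$ of them. A site \emph{crosses} a set if it is below one of its points and above another. A site that does not cross a cell is below all of its points, on all of them, or above all of them. A \emph{ring} is the set of points whose distance from a centre lies in a given interval, which may include either endpoint.

We use the following known results.
\begin{enumerate}
\item[(F1)] Any $N$ points of $\R^d$ with weights in a commutative semigroup can be preprocessed in expected time $O(N^{1+\epsilon})$ so that the total weight in a ring is found in time $O(N^{1-1/d}\log^{O(1)}N)$. The points in the ring can be listed at constant extra cost each \citep[Theorem~1.4 and the remarks after it]{ams}. General position is not required, and we merge coincident points. We call this the \emph{basic structure}.
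\item[(F2)] Call $H^<(q)$, $H^\le(q)$ and the set of sites crossing a simplex \emph{ranges}. They are bounded Boolean combinations of balls, so they have bounded VC dimension. Hence $O(r\log r)$ independent uniform draws from $H$ hit every range of size greater than $|H|/r$ with probability at least $3/4$ \citep{haussler}. For constant $r$, one can compute in time $O(|H|)$ a \emph{$(1/r)$-approximation}: a subset $A$ of bounded size in which the proportion of every range is within $1/r$ of its proportion in $H$ \citep{matousek95}.
\item[(F3)] Among $N$ planar points in general position, $O((i+1)N)$ triples have exactly $i$ points inside their circumcircle \citep{lee}. In a simple arrangement of $N$ lines, $O((i+1)N)$ vertices have at most $i$ lines below them \citep{alon}.
\item[(F4)] A solution of a satisfiable first-order formula of bounded size over the reals can be found in constant time \citep{basu}.
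\end{enumerate}

Ring queries also allow \emph{selection} of the $j$-th smallest distance from a centre, by random pivoting as in \citet{horst}. Give the sites priorities in random order, and let each query also return the site of least priority in the ring. Keep an open interval containing the wanted distance. Take the site of least priority in the corresponding ring, count the sites closer than it and as close as it, and then stop or shrink the interval. This is quickselect, so it takes $O(\log n)$ expected rounds.

For $|H|=N$, $r\ge2$ and $\mu\in[0,1]$, consider the band
\[
Z(H,\mu):=\big\{q\in B:\ |H^<(q)|\le(\mu+1/r)N,\ \ |H^\le(q)|\ge(\mu-1/r)N\big\}.
\]
The next lemma is a variant of the cuttings used for shallow levels and order-$k$ Voronoi diagrams \citep{clarkson,matousek92,abms,ramos}. We prove it because we need it for arbitrary multisets.

\begin{lemma}\label{le:cover}
Call a simplex light if at most $N/r$ sites of $H$ cross it. With constants depending only on $d$:
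\begin{enumerate}
\item[(i)] $B$ is covered by $O((r\log r)^{d+1})$ light simplices;
\item[(ii)] if $d=2$, then $Z(H,\mu)$ is covered by $O(r(1+r\mu)\log^3r)$ light simplices.
\end{enumerate}
\end{lemma}

\begin{proof}
Repeating all sites equally often changes neither claim, so let $N\ge6r$. Suppose first that the sites are generic. In particular, at most $d+1$ sites are on any point, and for $d=2$ the graphs form a simple line arrangement in the plane of each side wall of $B$.

Draw $m=O(r\log r)$ sites as in (F2). Their graphs divide $B$ into convex polytopes. Choose a vertex $q_F$ of each face $F$. For each chain of faces $F_0\subset\dots\subset F_{d+1}$ with $\dim F_i=i$, form the simplex spanned by $q_{F_0},\dots,q_{F_{d+1}}$. These simplices cover $B$, because a polytope is the union of the pyramids joining any one of its points to its facets. No drawn site crosses them, so with probability at least $3/4$ all are light. Each vertex lies on $O(1)$ hyperplanes, so it is $F_0$ for $O(1)$ chains. There are $O(m^{d+1})$ vertices, which proves (i).

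For (ii), keep only the simplices that meet $Z(H,\mu)$. Let one of them contain $q\in Z(H,\mu)$, and let $q'$ be its vertex $q_{F_0}$. If it is light, at most $N/r$ sites are below one of $q,q'$ and above the other. At most three sites are on each point, and $N/r\ge6$. Hence
\begin{equation}\label{eq:near}
\big|\,|H^<(q')|-\mu N\,\big|\le3N/r .
\end{equation}
It remains to count the vertices satisfying \eqref{eq:near}. There are three kinds.
\begin{itemize}
\item Vertices defined by three sites. Here $H^<(q')$ is the set of sites inside their circumcircle. Applying (F3) to $O(N/r)$ values of $i$ gives $O((\mu+1/r)N^3/r)$ eligible triples. Each is drawn with probability at most $(m/N)^3$.
\item Vertices defined by two sites and a side wall. By (F3) there are $O((\mu+1/r)N^2)$ eligible pairs. Each is drawn with probability at most $(m/N)^2$.
\item Vertices on edges of $B$, of which there are $O(m)$.
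\end{itemize}
The expected total is $O((\mu+1/r)(m^3/r+m^2)+m)=O(r(1+r\mu)\log^3r)$. By Markov's inequality, some draw gives only light simplices and at most twice the expected total.

Finally, let $H$ be arbitrary, and take generic $H_1,H_2,\dots$ converging to it. Along a subsequence, the covers have the same number of simplices and all spanning points converge. A site that crosses a limit simplex eventually crosses the approximating ones, because crossing is an open condition. So the limit simplices are light. They contain every limit of covered points, which proves (i).

For (ii), let $L_i(x)$ be the $i$-th smallest value of $\psi_z(x)$, with $L_i:=-3d$ for $i\le0$ and $L_i:=3d$ for $i>N$. The band meets the vertical line through $x$ in the nonempty interval
\[
\big[\,L_{\lceil(\mu-1/r)N\rceil}(x),\ L_{\lfloor(\mu+1/r)N\rfloor+1}(x)\,\big],
\]
whose endpoints depend continuously on the sites. Every point of $Z(H,\mu)$ is thus a limit of points of the approximating bands, and is covered.
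\end{proof}

From now on $r\ge10$ is a sufficiently large constant, depending on $d$ and $\epsilon$. Covers can then be constructed in time $O(N)$. Compute a $(1/r)$-approximation $A$ of $H$, and use (F4) to find a cover that Lemma~\ref{le:cover} guarantees for $A$. Each of its cells $\sigma$ is crossed by a multiset $H_\sigma$ of at most $2N/r$ sites of $H$. Cells of different simplices may overlap; when we need a cell containing a point, any one will do.

In case (ii), take $\mu=\nu/N$ for an integer $1\le\nu\le N$. A point violating the first inequality defining $Z(A,\mu)$ is over level $\nu$ of $H$, and a point violating the second is under it. So the cover contains level $\nu$ of $H$, and any point of $B$ outside the cover is classified in constant time.

\subsection{Inputs in the Plane}

\begin{lemma}\label{le:plane}
For $d=2$, Task$(j)$ can be solved in expected time $O^*(nj^{1/3}+\sum_\ell|R_\ell|)$.
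\end{lemma}

\begin{proof}
\emph{The tree.} A node is a pair $(H,\nu)$ with $1\le\nu\le\min\{|H|,j\}$. The root consists of all inputs and $\nu=j$. Write $N=|H|$. If $N\le n_0:=\max\{r,j^{2/3}\}$, the node is a leaf and stores a basic structure.

Otherwise, construct the cover of level $\nu$ just described. For each cell $\sigma$, store the number and total weight of the sites below all of $\sigma$, and of those on all of $\sigma$. Let $\beta_\sigma$ be the number below. There are two types of cell.
\begin{enumerate}
\item[(a)] No site is on all of $\sigma$. If $1\le\nu-\beta_\sigma\le|H_\sigma|$, create the child $(H_\sigma,\nu-\beta_\sigma)$. A point of $\sigma$ has the same position relative to the levels of parent and child. If the inequalities fail, then $\sigma$ is entirely over or entirely under the level, and we record which.
\item[(b)] Some site $z$ is on all of $\sigma$. Put $\nu':=\min\{\nu,|H_\sigma|+1\}$. Create a child of rank $\nu'$ whose sites are $H_\sigma$ and $\nu'$ dummy copies of $z$. Dummies count towards ranks, but have weight zero and are never listed.
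\end{enumerate}
Every child has at most $4N/r+1\le5N/r$ sites, so the depth is $O(\log n)$.

\emph{Testing a point.} Given a node and $q\in B$, a \emph{test} decides whether $q$ is under, on or over the level. If it is on the level, the test also returns the sizes and weights of $H^<(q)$ and $H^=(q)$. A leaf uses its basic structure. An internal node answers at once if $q$ is outside the cover or the chosen cell $\sigma\ni q$ has no child. Otherwise it tests $q$ at the child.

In type (a), the answer carries over after the stored totals are added. In type (b), the $\nu'$ new dummies are on $q$, so $q$ is not under the child's level. If it is over that level, then at least $\nu'$ sites of $H_\sigma$ are below $q$. This forces $\nu'=\nu$, so $q$ is over the parent's level. If it is on the child's level, we discount the new dummies and add the stored totals. This gives the exact sizes and weights for $H$, and hence the answer. A test follows one path and costs $O^*(n_0^{1/2})=O^*(j^{1/3})$.

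\emph{Finding the level.} Given $x$, we find the point $(x,t)$ on the level of a node by parametric search \citep{megiddo}. A leaf uses selection. At an internal node, the vertical line through $x$ meets each cell in the empty set, a point or an open segment. Test all these points and segment endpoints, of which there are $O(1)$. If none is on the level, then the wanted point lies in one of the segments, recognised by having one endpoint under the level and the other over it. The cell of that segment lies in no graph, so it is of type (a). It meets the level, so it has a child, where we continue.

This takes $O(\log n)$ tests and at most one selection. For $x=x_\ell$, a final test at the root gives the $j$-summary. All summaries therefore cost $O^*(nj^{1/3})$.

\emph{Listing.} The final test reaches a leaf, since a point on the parent's level is on the child's level in both types. Along its path, $O$ is partitioned into the sets of sites below the visited cells and a remainder in the leaf. We list the members of $R_\ell$ in the leaf by one ring query.

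For each set of sites below a cell, we store in advance a balanced binary tree, with a farthest-point Voronoi diagram and a point location structure at each vertex. One such diagram takes $O(N\log N)$ expected time to build and finds a farthest site in time $O(\log N)$ \citep{deberg}. Descending only into subtrees that contain a site farther than $\rho'_\ell$ from $x_\ell$ lists the other members of $R_\ell$ in time $O((1+|R_\ell|)\log^2n)$.

\emph{Construction time.} Let $\phi(N):=N^{1+\epsilon}\min\{N,j\}$. Consider an internal node, and put $s:=\min\{N,j\}\ge\nu$. It has $O(r(1+rs/N)\log^3r)$ children, and
\[
(1+rs/N)\min\{5N/r,\,j\}\le s+5s=6s .
\]
The sum of $\phi$ over its children is thus
\[
O\big(r\log^3r\cdot(5N/r)^{1+\epsilon}s\big)=O(r^{-\epsilon}\log^3r)\,\phi(N),
\]
which is at most $\phi(N)$ for large $r$. So the sum of $\phi$ at each depth is at most $\phi(n)=n^{1+\epsilon}j$.

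The expected work at an internal node, including building those children that are leaves, is $O(N^{1+\epsilon})$. Since $s\ge j^{2/3}$, this is $O(\phi(N)j^{-2/3})$. Summing over all depths gives $O(n^{1+\epsilon}j^{1/3}\log n)$.
\end{proof}

\subsection{Inputs in Any Fixed Dimension}

In general dimension we first reduce the search to sets of at most $j$ sites, using the cone argument of \citet{stone}.

\begin{lemma}\label{le:blocks}
In time $O^*(n)$ one can construct subsets of $[n]$, called blocks, and a list of blocks for each $\ell$, with the following properties. Each block has at most $j$ members. The block sizes sum to $O^*(n)$, and so do the list lengths. The blocks in the list of $\ell$ are disjoint, contain no $i$ with $x_i=x_\ell$, and together contain every $i$ with $0<\|x_i-x_\ell\|\le\rho_\ell(j)$.
\end{lemma}

\begin{proof}
Partition $\R^d\setminus\{0\}$ into $O(1)$ cones $C$, each defined by $O(1)$ strict or weak linear inequalities and lying within angle $\pi/12$ of a unit vector $e_C$. Let $\xi,\xi'\in C$ with $\langle\xi',e_C\rangle\le\langle\xi,e_C\rangle$. Then $\|\xi'\|\le\|\xi\|/\cos(\pi/12)$, so
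\begin{equation}\label{eq:cone}
\|\xi-\xi'\|^2-\|\xi\|^2\le\|\xi\|\,\|\xi'\|\Big(\frac1{\cos(\pi/12)}-2\cos\frac\pi6\Big)<0 .
\end{equation}

For each $C$, partition $\{(\ell,i):x_\ell-x_i\in C\}$ into products $P\times Q$ with $\sum(|P|+|Q|)=O^*(n)$. This is the usual range tree construction. Start from $[n]\times[n]$. To impose one inequality, sort the two factors together by its linear form, ordering ties so that the inequality says that $\ell$ comes after $i$. Recursive halving then splits these pairs into products and multiplies the total size by $O(\log n)$. Repeat for the other inequalities.

In each product, keep only the $\min\{j,|P|\}$ members $\ell\in P$ with the smallest $\langle x_\ell,e_C\rangle$. Suppose $\ell$ is discarded and $i\in Q$. By \eqref{eq:cone}, each of the $j$ kept members $\ell'$ satisfies $\|x_\ell-x_{\ell'}\|<\|x_\ell-x_i\|$. Hence $\|x_\ell-x_i\|>\rho_\ell(j)$, and no required pair is lost.

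Split $Q$ into $\lceil|Q|/j\rceil$ blocks, and add them to the lists of the kept members. This creates at most $\min\{j,|P|\}(|Q|/j+1)\le|P|+|Q|$ list entries. The blocks in each list are disjoint because the products are.
\end{proof}

Within each block we use the standard trade-off between cuttings and partition trees \citep{matousek93}.

\begin{lemma}\label{le:general}
For every fixed $d$, Task$(j)$ can be solved in expected time $O^*(nj^{\alpha}+\sum_\ell|R_\ell|)$, where $\alpha=d(d-1)/(d^2+d-1)$.
\end{lemma}

\begin{proof}
Put $\gamma:=d^2/(d^2+d-1)$, so that $d(1-\gamma)=\gamma(1-1/d)=\alpha$, and let $n_0:=\max\{r,j^\gamma\}$.

For a multiset $H$, build a tree as follows. If $|H|\le n_0$, store a basic structure. Otherwise cover all of $B$, using Lemma~\ref{le:cover}(i). For each cell $\sigma$, store the sets of sites below, on and above all of $\sigma$, with their weights and sites of least priority, and recurse on $H_\sigma$. The path of a point $q$ partitions each of $H^<(q)$, $H^=(q)$ and $H^>(q)$ into $O(\log n)$ stored sets and a remainder in one leaf.

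Build this tree for each block, and a secondary tree of the same kind for each of its stored sets. To answer a ring query, impose the outer radius in the primary tree, and the inner radius in the secondary trees of the resulting sets. Heights outside $[-3d,3d]$ may be truncated. At every leaf reached, put the ring query to the basic structure. The cost is $O^*(n_0^{1-1/d})=O^*(j^\alpha)$, plus the output size if the sites are listed.

For the construction time, let $\phi(N):=N^{d+1+\epsilon}$. A node with $N$ sites has $O((r\log r)^{d+1})$ children with at most $2N/r$ sites each. For large $r$, the sum of $\phi$ therefore does not increase with depth. An internal node has $N^{1+\epsilon}\le\phi(N)n_0^{-d}$, so one tree on $N$ sites costs $O(N^{1+\epsilon}+\phi(N)n_0^{-d}\log n)$. The secondary trees at an internal node thus cost $O(\phi(N)n_0^{-d}\log n)$, which adds one logarithmic factor overall. A block of size $N\le j$ costs $O^*(Nj^{d(1-\gamma)})$, and all blocks together cost $O^*(nj^\alpha)$.

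Find the duplicate classes and their weights by sorting, and let the class of $\ell$ have size $g$. If $g\ge j$, then $\rho_\ell(j)=0$, the sets $O$ and $R_\ell$ are empty, and $S$ is the class. Otherwise, by Lemma~\ref{le:blocks}, $\rho_\ell(j)$ is the $(j-g)$-th smallest distance from $x_\ell$ within its blocks. Selection finds it with $O(\log n)$ expected queries per block, using one common order of priorities. A few more queries per block, together with the class of $\ell$, give the summary and $R_\ell$. The lists have total length $O^*(n)$, so the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fast}]
Use Lemma~\ref{le:plane} if $d=2$, and Lemma~\ref{le:general} otherwise. Solve Task$(k+1)$, and then Task$(k+p)$ with $\rho'_\ell=\rho_\ell(k+1)$. Each $R_\ell$ has fewer than $p$ members. Sorting them by distance and taking running sums gives all $j$-summaries with $k+1\le j\le k+p$ in time $O^*(np)$. By \eqref{eq:summary}, we obtain the corresponding $T_j$ and $\Gamma_j$. The numbers $\Delta_j$ and $w_j(k,p)$ take $O^*(np)$ further time. Now apply \eqref{eq:identity}, and note that $(k+p)^{\alpha_d}\le k^{\alpha_d}+p$.
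\end{proof}

For example, in the plane the exact LOOCV scores on a geometric grid of values of $k$, covering the whole range $1\le k<n$, cost $O(n^{4/3+\epsilon})$ in total. The neighbour lists for that grid have size of order $n^2$. In the absence of ties, the $(k+1)$-summaries also give every held-out prediction, so the bound for $p=1$ holds for any loss that can be evaluated in constant time.

\section{Discussion on the Exponent}\label{sec:lower}

The score is a single number, so it might conceivably be easier to compute than $n$ separate sums over balls. We show that it already encodes \emph{Hopcroft's problem}: given $N$ points and $N$ hyperplanes in $\R^d$, decide whether some point lies on some hyperplane. To our knowledge, the best published exponent for this problem on the real RAM is $2d/(d+1)$ \citep{matousek93,chanzheng}. For $d=2$ it is optimal in a restricted model of computation \citep{erickson}.

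The obstacle to a reduction is that we cannot choose the radii of nearest neighbour balls. We overcome it by adding a mirror image of each input, which fixes all the radii in advance.

\begin{lemma}\label{le:mirror}
From $m$ points and $m$ hyperplanes in $\R^d$, one can construct in time $O(m)$ a dataset of size $6m$ in $\R^d\times\{-1,0,1\}$ with the following properties. We have $\Delta_{3m-1}=0$ and $T_{3m}\ge1/3$. Moreover, $T_{3m}=1/3$ if and only if no point lies on any hyperplane.
\end{lemma}

\begin{proof}
Choose a vector parallel to none of the hyperplanes, and use as a basis $d$ independent vectors sufficiently close to it. Each hyperplane then has an equation with positive coefficients. Shrink and translate so that $[2,3]^d$ contains all the points and meets all the hyperplanes. Each hyperplane now has the form $\{P:\langle c,P\rangle=1\}$, where $c$ has positive coordinates.

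For $z\ne0$, define its mirror image $z^*:=-z/\|z\|^2$. This is the antipodal map in stereographic coordinates. Put
\[
g(x,z):=\|z-x\|^2-(1+\|x\|^2)=\|z\|^2-1-2\langle x,z\rangle .
\]
For each given point $P$, let $z_P:=\lambda P$, where $\lambda>0$ solves $\lambda^2\|P\|^2=1+2\lambda$. Then $\|z_P\|>1$, and substitution gives
\begin{equation}\label{eq:mirror}
g(x,z^*)=-\frac{g(x,z)}{\|z\|^2},\qquad g(x,z_P)=2\lambda\big(1-\langle x,P\rangle\big).
\end{equation}
The dataset contains two copies of each $z_P$, with outputs $1$ and $-1$, and each vector $c$, with output $0$. It also contains the mirror images of these $3m$ inputs, all with output $0$. The two halves lie in opposite orthants. No duplicate class has more than $3m$ members, so $\Delta_{3m-1}=0$.

Fix an input $x$, and consider the sphere $\{z:g(x,z)=0\}$, which is centred at $x$. By the first identity in \eqref{eq:mirror}, equally many inputs lie inside and outside it. The $3m$ nearest neighbours of $x$ are therefore the inputs inside it and a uniformly random half of those on it.

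Both copies of each $z_P$ are included with the same probability, so the prediction at $x$ has mean zero. If no $z_P$ lies on the sphere, the prediction is always zero. Otherwise its variance is positive, by \eqref{eq:summary} with $h=|S|/2$ and $s_S^2>0$. Thus $T_{3m}$ is the mean squared output, namely $1/3$, plus the mean of these variances.

By \eqref{eq:mirror}, $z_P$ lies on the sphere exactly when $\langle x,P\rangle=1$. If $x$ is a mirror image, then $\langle x,P\rangle<0$. If $x=z_{P'}$, then $\langle x,P\rangle\ge2\|x\|>2$. If $x=c$, the equation says that $P$ lies on the hyperplane of $c$.
\end{proof}

\begin{theorem}\label{th:lower}
Fix $d\ge2$, $\kappa\in(0,1]$ and $\delta>0$. Suppose that, for data in $\R^d\times\{-1,0,1\}$, $\LOO(k)$ can be computed in expected time $O(nk^{(d-1)/(d+1)-\delta})$ whenever $k=\Theta(n^\kappa)$. Then Hopcroft's problem in $\R^d$ can be solved in expected time $O(N^{2d/(d+1)-\delta'})$ for some $\delta'>0$.
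\end{theorem}

\begin{proof}
We use a known self-reduction \citep[see][Section~2]{chanzheng}. For $1\le s\le N^{1/(d+1)}$, an instance of size $N$ reduces in time $O(Ns^{d-1}\log N)$ to deciding whether any of $O(s^{2d})$ instances of size $O(N/s^{d+1})$ has an incidence. By repeating points, hyperplanes and instances, we may take $\Theta(s^{2d})$ instances of a common size $m=\Theta(N/s^{d+1})$.

Apply Lemma~\ref{le:mirror} to each instance. Translate the resulting datasets so that their mutual distances exceed all their diameters, and take their union. It has size $n=\Theta(Ns^{d-1})$. With $k:=3m-1$, each $(k+1)$-neighbourhood stays within its own dataset. By Corollary~\ref{co:loo}, some instance has an incidence if and only if $\LOO(k)>(k+1)^2/(3k^2)$.

Choose $s:=N^{(1-\kappa)/(d+1+\kappa(d-1))}$. Then $k=\Theta(n^\kappa)=\Omega(N^\kappa)$ and $nk^{(d-1)/(d+1)}=\Theta(N^{2d/(d+1)})$. Both the assumed algorithm and the $O(n\log N)$ reduction take less time than $N^{2d/(d+1)}$ by a positive power of $N$.
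\end{proof}

The difficulty does not come from the tie-breaking rule. Suppose that an instance has no incidence. In Lemma~\ref{le:mirror}, use one copy of $z_P$ with output $1$ and one of $z_P^*$ with output $0$, and give all $c$ and $c^*$ a common output $\eta\in\{-1,1\}$. The $2m$-NN prediction at an input $x$ is then
\[
\frac{\eta}{2}+\frac{|\{P:\langle x,P\rangle>1\}|}{2m},
\]
however ties are broken. Subtracting the training sum of squares for $\eta=1$ from that for $\eta=-1$ gives $m+W/m$, where $W$ is the number of pairs with $\langle c,P\rangle>1$. Two LOOCV scores with $k=2m-1$ thus determine the number of point-above-hyperplane pairs. This is the counting form of Hopcroft's problem studied by \citet{chanzheng}.

\section{Conclusions}\label{sec:conclusions}

The one-fit formula for LOOCV extends to all datasets and to leave-$p$-out cross-validation. In fixed dimension, and for $k$ growing like a power of $n$, the LOOCV score can be computed polynomially faster than the neighbours can be listed. In the plane, the exponent $1/3$ of $k$ is optimal unless the exponent of Hopcroft's problem can be improved.

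The formulas of Section~\ref{sec:identity} need only an ordinary neighbour search that returns ties. Theorem~\ref{th:fast}, by contrast, is an asymptotic result with large constants, and we have not implemented it. Finding a practical version, and deciding whether the exponent $(d-1)/(d+1)$ is attainable for $d\ge3$, remain open.

\end{document}
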